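# Non-asymptotic lower bounds for monotone symmetric penalties in the high dimensional logistic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a constraint on the fitted log-odds, known fast rates for the logistic Lasso on bounded fixed designs require $s^2\log p\lesssim n$, where $s$ is the sparsity. We show that no monotone symmetric penalty, convex or not, removes this condition, however it is tuned. We assume that $p\ge n^2$ and that $s\log p/n$ is small, and we use well-conditioned designs with true log-odds in $[-1,1]$.

Above the threshold, every global minimizer of the penalized risk can have squared empirical $L_2$ error at least of order $\min\{1,s^3\log^2p/n^2\}$. Best subset selection attains $s^3\log^2p/n^2$ if $s\log p\,\log^2n/n$ is small. Convex symmetric penalties can be inconsistent immediately above the threshold. For convex penalties on $g\ge n^2$ groups of size $m$, with $s(m+\log g)/n$ small, the threshold is $n\asymp s^2m(m+\log g)$. Above it we also find the exact order of the risk as a function of a large sup-norm constraint radius.

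## Introduction

Let $z_1,\dots,z_n$ be deterministic and let $Y_1,\dots,Y_n\in\{0,1\}$ be independent, with
$$\mathbb P(Y_i=1)=\frac{e^{f_0(z_i)}}{1+e^{f_0(z_i)}}.$$
Kwemou [7] estimates $f_0$ by a combination $f_\beta=\sum_{j\le p}\beta_j\phi_j$ of dictionary functions, chosen by the Lasso or the Group Lasso. Under a restricted eigenvalue assumption, he obtains fast rates in two ways.

The first restricts the minimization to $\max_i|f_\beta(z_i)|\le C_0$. For linear $f_0$, the resulting bounds on the excess risk, the squared $L_2$ error and the estimation error grow like $C_0$, $C_0^2$ and $C_0$ [7, Corollary 1.1]. The second drops the constraint but limits the sparsity [7, Theorem 1.3]. For $s$ active groups of size $m$, that limit is $s^2m^2\log p\lesssim n$ in the worst case.

Neither restriction is needed in the linear model. Both come from one step of the proof, which compares the logistic loss with a quadratic. It is natural to hope that a finer argument, a better tuning parameter or a better penalty would remove them. We show that, apart from a logarithmic refinement for large groups, this is impossible within a broad class of penalties.

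**Previously known results.** The restricted eigenvalue assumption is due to Bickel, Ritov and Tsybakov [4], and its group version is studied in [10]. Bach [2] proved fast rates for the unconstrained logistic Lasso when $s^2\log p\lesssim n$, and van de Geer [16] uses a related localization. The sparsity restriction can be avoided for sub-Gaussian random designs [9, 13]. For fixed designs, Abramovich and Grinshtein [1] obtain minimax rates with penalties on the model size, but they maximize the likelihood over bounded log-odds only.

The closest lower bounds concern the linear model.

- Zhang, Wainwright and Jordan [18] construct badly conditioned designs on which separable penalties have poor local minimizers. Best subset selection is their benchmark.
- Bellec [3] shows that a convex penalty either fits noise or biases large signals, even with data-driven tuning. Our argument builds on this opposition.
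- Pathak and Ma [14] study the effect of conditioning on the Lasso, and Celentano and Montanari [5] study convex penalties in proportional asymptotics.

In the linear model, the Lasso has the fast rate on all the designs considered below. Our examples rely on the linear growth of the logistic loss, which Hazan, Koren and Levy [6] used for lower bounds in stochastic optimization. We know of no earlier proof that the sparsity condition of [2, 7] is necessary, or that it also limits best subset selection.

Our results are easiest to summarize for groups of size one. Suppose that $p\ge n^2$, that $s^2\log p/n$ is large and that $s\log p\,\log^2n/n$ is small. The table gives the best worst-case order of the squared empirical $L_2$ error under the assumptions of Section 1. Each entry is both an upper and a lower bound.

| Penalties allowed (monotone, symmetric) | Constraint on the fitted log-odds | Best order |
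|---|---|---|
| convex | none | $1$ |
| convex | radius $C_0$, at least a large constant | $\min\{1,\ C_0^2\,s\log p/n\}$ |
| convex or not | none | $\min\{1,\ s^3\log^2p/n^2\}$ |

Section 1 treats the Group Lasso and other convex penalties. Section 2 treats groups of size one without convexity. Section 3 concludes, and the proofs are in Section 4 and the Appendix.

**Definitions and notations.** Put $X=(\phi_j(z_i))_{i\le n,j\le p}$ and identify $f_\beta$ with the vector $X\beta$. The $p=gm$ coordinates form $g$ groups of size $m$. We write $\beta^l$ for the coefficients of group $l$ and $X_l$ for its columns. Set
$$\|\beta\|_{2,1}=\sum_l\|\beta^l\|_2,\qquad J(\beta)=\{l:\beta^l\ne0\},\qquad \|h\|_n^2=\frac1n\sum_ih_i^2,\qquad \|h\|_\infty=\max_i|h_i|.$$
The empirical risk is $\hat R(f)=n^{-1}\sum_i\{\log(1+e^{f(z_i)})-Y_if(z_i)\}$, and its expectation is $R(f)$. The excess risk is $\mathcal E(\beta)=R(f_\beta)-R(f_0)$.

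We always take $f_0=f_{\beta_0}$. The approximation error is then zero, so our lower bounds also limit the remainder in oracle inequalities for general $f_0$. Let
$$\lambda=\sqrt{\frac{m+\log g}{n}},\qquad \rho=s\lambda^2 .$$
Thus $\rho$ is the fast rate. The letters $c$ and $C$ denote positive absolute constants, respectively small and large, which may change from line to line.

## 1 Group Lasso and convex penalties

### 1.1 Estimation procedure

Call $\Omega:[0,\infty)^g\to[0,\infty]$ *admissible* if it is invariant under permutations, nondecreasing in each coordinate, and finite at $0$. For $C_0\in[1,\infty]$ we study global minimizers
$$\hat\beta\in\operatorname*{argmin}_{\|f_\beta\|_\infty\le C_0}\Big\{\hat R(f_\beta)+\Omega\big(\|\beta^1\|_2,\dots,\|\beta^g\|_2\big)\Big\}.\tag{1}$$
The value $C_0=\infty$ means that there is no constraint. Convex admissible penalties include those of the Group Lasso, group Slope, ridge regression and the group elastic net, in penalized or constrained form.

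Call the pair $(X,\beta_0)$ *regular* if it satisfies the following assumptions.

**(B₁)** $|J(\beta_0)|\le s$ and $\|f_0\|_\infty\le1$.

**(B₂)** The entries of $X$ lie in $[-2,2]$, and all columns have the same Euclidean norm.

**(RE)** $\frac17\|\Delta\|_2\le\|f_\Delta\|_n\le\|\Delta\|_2$ whenever $\|\Delta\|_{2,1}\le4\sqrt s\,\|\Delta\|_2$.

A regular pair satisfies both the unweighted and the variance-weighted restricted eigenvalue assumptions of [7], with parameters $(s,3)$ and absolute constants. Under (B₂), the weights of [7] are equal across groups. The estimators of that paper are therefore of the form (1), whatever their tuning.

The lower bounds use one assumption on the dimensions.

**(D)** $s\ge2$, $g\ge n^2$ and $\rho\le\rho_0$, where $\rho_0>0$ is a sufficiently small absolute constant.

### 1.2 Lower and upper bounds

Put $T=\min\{C_0,\rho^{-1/2}\}$.

**Theorem 1.1.** *Assume (D) and $s^2m(m+\log g)\ge Cn$. There is a regular pair $(X,\beta_0)$ for which the following holds with probability at least $1-e^{-sm/6}-1/g$. For every $C_0\in[C,\infty]$, every convex admissible $\Omega$ and every minimizer $\hat\beta$ in (1),*
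$$\mathcal E(\hat\beta)\ge c\,T\rho,\qquad \|f_{\hat\beta}-f_0\|_n^2\ge c\,T^2\rho,\qquad \|\hat\beta-\beta_0\|_{2,1}\ge c\,Ts\lambda.\tag{2}$$

A single design and a single event serve for all penalties. Hence $\Omega$ may be chosen after seeing the data, even by an oracle who knows $\beta_0$.

The next theorem shows that (2) has the right order. Its proof is that of [2, 7], with a penalty level of the order used in [10, 13].

**Theorem 1.2.** *Let $(X,\beta_0)$ be regular and $C_0\in[1,\infty]$. Let $\hat\beta_{GL}$ solve (1) with the penalty $4\lambda\|\beta\|_{2,1}$. With probability at least $1-1/g$, the following statements hold.*

*A) $\mathcal E(\hat\beta_{GL})\le CT\rho$, $\ \|f_{\hat\beta_{GL}}-f_0\|_n^2\le CC_0^2\rho\ $ and $\ \|\hat\beta_{GL}-\beta_0\|_{2,1}\le CTs\lambda$.*

*B) If $s^2m(m+\log g)\le cn$, these three quantities are at most $C\rho$, $C\rho$ and $Cs\lambda$, for every $C_0$.*

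**Remark 1.1.** When $C_0>\rho^{-1/2}$, the zero estimator has squared $L_2$ error at most $1=T^2\rho$. It is the Group Lasso with a large tuning parameter. So each bound in (2) is attained, up to a constant, for every $C_0\ge C$.

**Remark 1.2.** The constant $1/c_0$ of [7] is of order $C_0$ here. It enters the three corresponding bounds of [7, Corollary 1.1] with powers $1$, $2$ and $1$. Theorem 1.1 shows that none of these powers can be lowered in the range $C\le C_0\le\rho^{-1/2}$.

### 1.3 Unconstrained estimators

Taking $C_0=\infty$ in the two theorems gives a phase transition.

**Corollary 1.1.** *Assume (D) and let $C_0=\infty$. With the probabilities given above:*

*A) If $s^2m(m+\log g)\le cn$, then on every regular pair the Group Lasso has excess risk and squared $L_2$ error at most $C\rho$.*

*B) If $s^2m(m+\log g)\ge Cn$, then on some regular pair every convex admissible penalty gives excess risk at least $c\sqrt\rho$ and squared $L_2$ error at least $c$.*

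Thus the condition $s^2m^2\log p\lesssim n$ of [7, Theorem 1.3] can be weakened to $s^2m(m+\log g)\lesssim n$ on regular pairs, and no further. Beyond that point the best excess risk is the slow rate $\lambda\|\beta_0\|_{2,1}\asymp\sqrt\rho$, although (RE) holds.

**Remark 1.3.** The transition is abrupt. Let $m=1$ and let $s$ be of order $\sqrt{n/\log p}$. Multiplying $s$ by a constant moves the squared $L_2$ error from $O(\sqrt{\log p/n})$ to order one.

## 2 Lasso and non convex penalties

### 2.1 Estimation procedure

In this section $m=1$ and $C_0=\infty$. Then $g=p$, $\rho=s(1+\log p)/n$, and (1) becomes
$$\hat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\big\{\hat R(f_\beta)+\Omega(|\beta_1|,\dots,|\beta_p|)\big\}.\tag{3}$$
We only require $\Omega$ to be admissible. It need not be convex, separable or continuous. Besides the Lasso, this covers SCAD, MCP, bridge penalties, AIC, BIC and every nondecreasing function of the model size. It also covers best subset selection,
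$$\hat\beta_{BS}\in\operatorname*{argmin}_{|J(\beta)|\le s}\hat R(f_\beta).\tag{4}$$

### 2.2 Lower and upper bounds

**Theorem 2.1.** *Assume (D) and $s^2\log p\ge Cn$. There is a regular pair for which, with probability at least $1-e^{-s/6}$, every minimizer in (3) for every admissible $\Omega$ satisfies*
$$\|f_{\hat\beta}-f_0\|_n^2\ge c\min\Big\{1,\frac{s^3\log^2p}{n^2}\Big\}.$$

**Theorem 2.2.** *Assume (D) and $\rho\log^2n\le c$. For every regular pair, with probability at least $1-2/p$, the minimum in (4) is attained and every minimizer satisfies*
$$\|f_{\hat\beta_{BS}}-f_0\|_n^2\le C\Big(\frac{s\log p}{n}+\frac{s^3\log^2p}{n^2}\Big).$$

Non convex penalties therefore lose the fast rate at the same point as the Lasso. They lose it gradually, by the factor $s^2\log p/n$.

**Corollary 2.1.** *Consider a sequence $(n,p,s)$ with $n\to\infty$ that satisfies (D) and $\rho\log^2n\to0$. Some sequence of estimators (3) with admissible penalties is consistent in $\|\cdot\|_n$, uniformly over regular pairs, if and only if $s^{3/2}\log p/n\to0$.*

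Sufficiency follows from Theorem 2.2. For necessity, suppose that $s\rho^2$ stays away from zero along a subsequence. Then $s\rho\to\infty$ and $s\to\infty$ along it, so Theorem 2.1 applies.

**Remark 2.1.** Let $p=n^2$ and $s=\lfloor n^a\rfloor$. For $1/2<a<2/3$, best subset selection is uniformly consistent and no convex admissible penalty is. For $2/3\le a<1$, no admissible penalty is. In both ranges the Lasso constrained with $C_0=1$ has the fast rate, by Theorem 1.2. So the obstruction is not information-theoretic: the constraint used in [1, 7] achieves something that no admissible penalty can.

**Remark 2.2.** If $\hat\beta$ has at most $15s$ nonzero coordinates, (RE) makes $\|\hat\beta-\beta_0\|_2$ and $\|f_{\hat\beta}-f_0\|_n$ comparable. Both theorems then hold for the squared $\ell_2$ estimation error as well.

## 3 Conclusion

On fixed designs, fast rates for monotone symmetric penalties require a bound on the fitted log-odds or a sample size quadratic in the sparsity. Under (D), we found the exact order of the loss for convex penalties with any common group size. For groups of size one and no constraint, we found the exact order of the $L_2$ loss without convexity, provided $\rho\log^2n$ is small.

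The results are worst-case over designs and concern global minimizers. They do not cover coordinate-specific adaptive weights, multi-step procedures, or local minimizers of non convex criteria.

## 4 Proofs of main results

### 4.1 Preliminaries

Since $\rho\ge s/n$, assumption (D) forces $n$ and $g$ to be as large as we wish. The constant $\rho_0$ is chosen last.

**The loss.** Put $\sigma_i=2Y_i-1$ and
$$\ell_i(x)=\log\frac{1+e^{-\sigma_ix}}2=\log\cosh\frac x2-\frac{\sigma_ix}2 .$$
Then $n\hat R(f)=n\log2+\sum_i\ell_i(f(z_i))$. We call $\ell_i$ the loss of row $i$. It satisfies
$$\ell_i(0)=0,\qquad \ell_i'(x)=\frac{-\sigma_i}{1+e^{\sigma_ix}},\qquad 0\le\ell_i''\le\frac14,\qquad \ell_i(x)\ge-\min\{|x|,1\}.\tag{5}$$

Under (B₁) we have $\ell_i''(f_0(z_i)+x)\ge e^{-|x|}/6$. Integrate twice and use $e^{-x}+x-1\ge x^2/(2+x)$ for $x\ge0$, as in [2, 7]. With $h=f_\beta-f_0$, this gives
$$\mathcal E(\beta)\ge\frac1{6n}\sum_i\frac{h_i^2}{2+|h_i|},\tag{6}$$
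and the inequality holds row by row.

**The score.** Let $\varepsilon=Y-\mathbb EY$ and define
$$\mathcal B=\Big\{\max_l\|X_l^T\varepsilon\|_2\le2n\lambda\Big\}.$$
For a regular pair and a unit vector $v\in\mathbb R^m$, (RE) gives $\|X_lv\|_2\le\sqrt n$. Hoeffding's inequality then yields $\mathbb P(\varepsilon^TX_lv>n\lambda)\le e^{-2m}g^{-2}$. A union bound over $l$ and over a $1/2$-net of the sphere with at most $5^m$ points gives $\mathbb P(\mathcal B)\ge1-1/g$.

**Majorization.** For nonnegative vectors, write $x\prec_wx'$ if, for every $j$, the sum of the $j$ largest entries of $x$ is at most the corresponding sum for $x'$. In that case $x$ is coordinatewise at most a convex combination of permutations of $x'$ [11]. Hence $\Omega(x)\le\Omega(x')$ for convex admissible $\Omega$. The same conclusion holds if $x\prec_wx'$ on a subset of the coordinates and the remaining coordinates agree.

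### 4.2 The design

The design has a signal direction that is visible through only a few rows. Its $L_2$ norm is normal, but discarding it costs little because the loss is Lipschitz. The design also has many irrelevant columns, which can fit noise. A symmetric penalty cannot prevent coefficients from moving from the first place to the second.

Assume (D). Let $k=\lfloor s/2\rfloor\ge s/3$, $d=km$ and $q=g-2k\ge g/2$. Since $d\le n\rho/2$, we can fix a multiple $N$ of $d$ with $n/10\le N\le n/5$. The next lemma, proved in the Appendix, supplies the irrelevant columns.

**Lemma 4.1.** *There are an absolute constant $\kappa\in(0,1/20]$ and a matrix $Z=(Z_1,\dots,Z_q)$, with blocks $Z_l\in\{\pm1\}^{N\times m}$, that have the following properties.*

*(Z1) For all $\gamma\in\mathbb R^{qm}$, $\ \big|N^{-1/2}\|Z\gamma\|_2-\|\gamma\|_2\big|\le\kappa^{-1}\lambda\|\gamma\|_{2,1}$.*

*(Z2) For all $w\in\mathbb R^N$, at least $2n$ indices $l$ satisfy $\|Z_l^Tw\|_2\ge\kappa\lambda\|w\|_1$.*

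*(Z3) For every $y\in[-1,1]^N$ and every set $E$ of at most $n$ groups, some $\gamma$ vanishing on $E$ satisfies*
$$Z\gamma=\kappa\lambda y,\qquad \|\gamma\|_{2,1}\le1,\qquad \max_l\|\gamma^l\|_2\le1/n.$$

Let $u=d^{-1/2}(1,\dots,1)^T\in\mathbb R^d$. For $1\le j<d$, let $v_j\in\mathbb R^d$ have entries $\sqrt2\cos(\pi j(i-\frac12)/d)$, $1\le i\le d$. These discrete cosine vectors are orthogonal to $u$, and $\sum_jv_jv_j^T=d(I-uu^T)$.

Write $\beta=(a,b,\gamma)$, where $a$ and $b$ each consist of $k$ groups. Fix an integer $K\in[N/d,N]$. We define $X$ by listing the coordinates of $X\beta$.

| Rows | Value | Number of copies |
|---|---|---|
| I | $v_j^Ta$, for $1\le j<d$ | $N/d$ for each $j$ |
| II | $v_j^Tb$, for $1\le j<d$ | $N/d$ for each $j$ |
| III | $u^Tb/\sqrt2$ | $N$ |
| IV | $\sqrt{N/K}\,(u^Ta-u^Tb/\sqrt2)$ | $K$ |
| V | $(Z\gamma)_i$, for $1\le i\le N$ | one for each $i$ |

This uses at most $5N\le n$ rows, and the remaining rows are zero. For $t\in(0,1]$, set
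$$\beta_0=(tu,\sqrt2\,tu,0).$$
Then $f_0=t$ on rows III and $f_0=0$ elsewhere, so (B₁) holds.

All entries of $X$ are at most $\sqrt2$ in absolute value, and
$$\|X\beta\|_2^2=N\,Q(a,b)+\|Z\gamma\|_2^2,\qquad Q(a,b)=\|a\|_2^2+\|b\|_2^2-\sqrt2\,(u^Ta)(u^Tb).\tag{7}$$
In particular every column has squared norm $N$, so (B₂) holds.

The eigenvalues of $Q$ lie in $[1-2^{-1/2},1+2^{-1/2}]$. Suppose that $\|\Delta\|_2=1$ and $\|\Delta\|_{2,1}\le4\sqrt s$. By (7) and (Z1), $N^{-1/2}\|X\Delta\|_2$ is within $4\sqrt\rho/\kappa$ of the interval $[0.54,1.31]$. It therefore lies in $[1/2,2]$, which gives (RE). The pair is regular for all choices of $K$ and $t$.

We shall use that, for every $a\in\mathbb R^d$,
$$\|a\|_{2,1}\ge\sqrt k\,|u^Ta|.\tag{8}$$

**Lemma 4.2.** *There is an event $\mathcal A$ of probability at least $1-e^{-sm/6}$ on which, for every $a$, the total loss of rows I is at least $-4d$.*

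*Proof.* On rows I the $\sigma_i$ are independent uniform signs. Let $\bar\sigma_j$ be their mean over the copies of $v_j$. For $|y|\le1$,
$$\sup_x\Big\{\frac{yx}2-\log\cosh\frac x2\Big\}=\frac{1+y}2\log(1+y)+\frac{1-y}2\log(1-y)\le y^2 .$$
So the total loss is at least $-W$, where $W=\sum_j(N/d)\bar\sigma_j^2$. The variables $\sqrt{N/d}\,\bar\sigma_j$ are independent and $1$-sub-Gaussian, so $\mathbb Ee^{W/4}\le2^{d/2}$. Hence $\mathbb P(W>4d)\le e^{-d/2}\le e^{-sm/6}$. ∎

For a minimizer $\hat\beta=(\hat a,\hat b,\hat\gamma)$, we write
$$\alpha=u^T\hat a,\qquad \hat h=Z\hat\gamma,\qquad \delta=\frac1N\sum_{i\in\mathrm V}\min\{|\hat h_i|,1\}.$$
By (5), the total loss of rows V is at least $-N\delta$. At most $N\delta$ of these rows have $|\hat h_i|>1$.

The objective is finite at $\hat\beta$, because it is finite at $0$. We therefore reach a contradiction whenever we find a feasible vector with strictly smaller loss and no larger penalty.

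### 4.3 Proof of Theorem 1.1

Take $t=1$, $\theta=\kappa/100$ and $K=\lceil\theta^2N\rho\rceil$. The hypothesis says that $sm\rho\ge C$, so $\theta^2N\rho\ge N/d\ge1$ when $C$ is large. Thus $K$ is an allowed value, and $\theta^2\rho\le K/N\le2\theta^2\rho$. Put $\tau=\frac T2\sqrt{K/N}$. Then
$$\tfrac12\theta T\sqrt\rho\le\tau\le\theta\le\tfrac18.\tag{9}$$

We work on $\mathcal A\cap\mathcal B$. Let $\hat f_{\rm III}$ and $\hat f_{\rm IV}$ be the fitted values on rows III and IV. We claim that at least one of the following holds:
$$\text{(i) }|\hat f_{\rm III}-1|>\tfrac14,\qquad\text{(ii) }|\hat f_{\rm IV}|>\tfrac T2,\qquad\text{(iii) }\delta>\tfrac14.$$
Suppose that none holds. Then $\alpha=\hat f_{\rm III}+\sqrt{K/N}\,\hat f_{\rm IV}\ge\frac34-\tau$, so $\alpha-\tau\ge\frac12$.

**Step 1: few irrelevant groups are large.** Let $E=\{l:\|\hat\gamma^l\|_2>1/(4\sqrt k)\}$, and suppose that $|E|>n$. By (Z3) with no excluded group, there is a $\gamma^*$ with
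$$Z\gamma^*=(\sigma_i)_{i\in\mathrm V},\qquad \max_l\|\gamma^{*l}\|_2\le M,\qquad \|\gamma^*\|_{2,1}\le nM,\qquad\text{where } M=\frac1{\kappa\lambda n}.$$
Since $\lambda n\ge\sqrt n$ and $k\le n\rho$, we have $M\le1/(4\sqrt k)$. The $j$ largest group norms of $\gamma^*$ thus sum to at most $\min\{j,n\}/(4\sqrt k)$. So the group norms of $\gamma^*$ are weakly majorized by those of $\hat\gamma$.

Replacing $\hat\gamma$ by $\gamma^*$ is therefore feasible and does not increase the penalty. The loss of rows V becomes $N\log\frac{1+e^{-1}}2<-N/4\le-N\delta$. This is a contradiction, so $|E|\le n$.

**Step 2: a feasible competitor.** Let $\gamma^\circ$ be given by (Z3) for the set $E$ and the vector $y_i=\sigma_i\mathbf 1\{|\hat h_i|\le1\}$. Define
$$\tilde\beta=\big((\alpha-\tau)u,\ \hat b,\ \hat\gamma+\tau\sqrt k\,\gamma^\circ\big).$$
The fitted values change as follows.

- On rows I they become $0$.
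- On rows II and III they are unchanged.
- On rows IV they become $\hat f_{\rm IV}-T/2\in[-T,0]$.
- On rows V they change only where $|\hat h_i|\le1$. There they change by $\eta\sigma_i$, with $\eta=\kappa\lambda\tau\sqrt k\le1$.

Since $C_0\ge\max\{T,2\}$, the vector $\tilde\beta$ is feasible.

**Step 3: the penalty does not increase.** Only the groups of $a$ and the groups of $\gamma$ outside $E$ can change. In $\tilde\beta$, each of the former has norm $(\alpha-\tau)/\sqrt k\ge1/(2\sqrt k)$. Each of the latter has norm at most $1/(4\sqrt k)+\tau\sqrt k/n\le1/(2\sqrt k)$. So, among these groups, the $k$ largest new norms are those of $a$.

For $j\le k$, the $j$ largest new norms sum to at most $(j/k)\|\hat a\|_{2,1}$, by (8). This is at most the sum of the $j$ largest group norms of $\hat a$.

For $j>k$, the $j$ largest new norms come from $a$ and from a set $S$ of $j-k$ groups of $\gamma$. Their sum is at most
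$$\sqrt k(\alpha-\tau)+\sum_{l\in S}\|\hat\gamma^l\|_2+\tau\sqrt k\le\|\hat a\|_{2,1}+\sum_{l\in S}\|\hat\gamma^l\|_2 .$$
The right side is a sum of $j$ old norms. Hence the new norms are weakly majorized by the old ones.

**Step 4: the loss decreases.** On rows I, the loss increases by at most $4d\le20N\rho$, by Lemma 4.2. On rows IV, since $|\ell_i'|\le1$, it increases by at most
$$KT/2=\tau\sqrt{NK}\le\kappa\tau N\sqrt\rho/70 .$$
On at least $3N/4$ rows of type V, (5) shows that the loss decreases by at least $\eta/(1+e^2)\ge\eta/9$. The total decrease there is at least $N\eta/12\ge\kappa\tau N\sqrt\rho/21$.

By (9), the net change is at most
$$20N\rho-\frac{\kappa\tau N\sqrt\rho}{30}\le N\rho\Big(20-\frac{\kappa\theta T}{60}\Big).$$
This is negative when $C_0$ and $\rho^{-1/2}$ exceed a large absolute constant. The contradiction proves the claim.

**Step 5: each alternative implies (2).** Note that $T\rho\le T^2\rho\le1$ and $Ts\lambda\le\sqrt s$.

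In case (i), rows III and (6) show that the excess risk and the squared $L_2$ error are at least $c$. By (8), $\|\hat b-\sqrt2u\|_{2,1}\ge\sqrt k/4$.

In case (ii), rows IV and (6) give
$$\|f_{\hat\beta}-f_0\|_n^2\ge\frac{KT^2}{4n}\ge cT^2\rho,\qquad \mathcal E(\hat\beta)\ge\frac{cKT}n\ge cT\rho .$$
Moreover $|u^T(\hat a-u)-u^T(\hat b-\sqrt2u)/\sqrt2|>\tau$. By (8) and (9), $\|\hat\beta-\beta_0\|_{2,1}\ge\sqrt k\,\tau\ge cTs\lambda$.

In case (iii), $\sum_{i\in\mathrm V}\min\{|\hat h_i|,1\}^2\ge N/16$, so the squared $L_2$ error is at least $c$. The contribution of rows V to the excess risk is $n^{-1}\sum_{i\in\mathrm V}\log\cosh(\hat h_i/2)$, which is also at least $c$, by (6).

Still in case (iii), replacing $\hat\gamma$ by $0$ is feasible and does not increase the penalty. So the loss of rows V is at most $0$. On $\mathcal B$, this gives
$$cn\le\sum_{i\in\mathrm V}\log\cosh\frac{\hat h_i}2\le\sum_{i\in\mathrm V}\varepsilon_i\hat h_i\le2n\lambda\|\hat\gamma\|_{2,1}.$$
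Hence $\|\hat\beta-\beta_0\|_{2,1}\ge c/\lambda\ge c\sqrt s$. ∎

### 4.4 Proof of Theorem 1.2

We work on $\mathcal B$. Put $\Delta=\hat\beta_{GL}-\beta_0$, $J=J(\beta_0)$ and $D=\|f_\Delta\|_n$. Since $\beta_0$ is feasible,
$$0\le\mathcal E(\hat\beta_{GL})\le2\lambda\|\Delta\|_{2,1}+4\lambda\big(\|\beta_0\|_{2,1}-\|\hat\beta_{GL}\|_{2,1}\big).\tag{10}$$
The right side is at most $6\lambda\|\Delta_J\|_{2,1}-2\lambda\|\Delta_{J^c}\|_{2,1}$. Thus $\|\Delta\|_{2,1}\le4\sqrt s\|\Delta\|_2$, and (RE) gives
$$\|\Delta\|_{2,1}\le28\sqrt s\,D,\qquad \mathcal E(\hat\beta_{GL})\le42\sqrt\rho\,D.\tag{11}$$
Together with (6), this yields $D\le252\sqrt\rho\,(2+\|f_\Delta\|_\infty)$.

For part B, use $\|f_\Delta\|_\infty\le2\sqrt m\|\Delta\|_{2,1}\le56\sqrt{sm}\,D$. If $sm\rho\le c$, we obtain $D\le C\sqrt\rho$, and (11) gives the other two bounds.

For part A, use $\|f_\Delta\|_\infty\le C_0+1$. This gives the three bounds with $C_0$ in place of $T$.

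Finally, the right side of (10) is also at most $6\lambda\|\beta_0\|_{2,1}-2\lambda\|\hat\beta_{GL}\|_{2,1}$. By (B₁) and (RE), $\|\beta_0\|_{2,1}\le7\sqrt s$. Hence $\mathcal E(\hat\beta_{GL})\le42\sqrt\rho$ and $\|\Delta\|_{2,1}\le28\sqrt s$. These are the first and third bounds when $T=\rho^{-1/2}$. ∎

### 4.5 Proof of Theorem 2.1

Here $m=1$ and $d=k$. Put $\nu=\kappa^4/128$. We use the design of Section 4.2 with
$$K=N/k,\qquad t=\min\{1,\ \nu\sqrt s\,\rho/24\}.$$
Since $\rho=\lambda\sqrt{s\rho}$, $s\rho\ge C$ and $\rho\le\rho_0$, we have
$$t/\sqrt k\ge4\lambda.\tag{12}$$
Without convexity we can no longer spread mass over many coordinates, so we move whole coefficients.

**Step 1: the gain from adding irrelevant columns.** Let $\gamma$ satisfy $|(Z\gamma)_i|\le1$ on at least half of rows V. Let $|E|\le n$, and let $j$ be an integer with $1\le j\le\lambda^{-2}$. We claim that there is a vector $\xi$, supported on $j$ columns outside $E$, such that $\|\xi\|_\infty\le\lambda$ and
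$$\sum_{i\in\mathrm V}\ell_i\big((Z\gamma+Z\xi)_i\big)\le\sum_{i\in\mathrm V}\ell_i\big((Z\gamma)_i\big)-\nu Nj\lambda^2.\tag{13}$$

Let $w_i=-\ell_i'((Z\gamma)_i)$. By (5), $\|w\|_1\ge N/8$. As $j\le n$, (Z2) provides $j$ columns outside $E$ with $|Z_l^Tw|\ge\kappa\lambda N/8$. On these columns set $\xi_l=x\operatorname{sign}(Z_l^Tw)$, where $x=\kappa^3\lambda/8$.

By (Z1) and $\lambda\sqrt j\le1$, we have $\|Z\xi\|_2\le2x\sqrt{Nj}/\kappa$. Since $\ell_i''\le1/4$, the loss changes by at most
$$-w^TZ\xi+\frac18\|Z\xi\|_2^2\le-\frac{Njx\kappa\lambda}8+\frac{Njx^2}{2\kappa^2}=-\nu Nj\lambda^2 .$$
This proves (13).

**Step 2: consequences of a small error.** We work on $\mathcal A$. Suppose that a minimizer satisfies
$$\|f_{\hat\beta}-f_0\|_n\le\nu t/24.\tag{14}$$
By (7), $\|\hat a-tu\|_2\le6\|f_{\hat\beta}-f_0\|_n\le t/4$. Hence $|\alpha|\le5t/4$, and at most $k/4$ coordinates of $\hat a$ are smaller than $t/(2\sqrt k)$. By (12), at least $j_0=\lceil3k/4\rceil$ coordinates of $\hat a$ are at least $2\lambda$. By the Cauchy–Schwarz inequality, also $\delta\le\sqrt{10}\,\nu/24<\nu/2$.

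Let $E=\{l:|\hat\gamma_l|>\lambda\}$, and suppose that $|E|>n$. Apply Step 1 with $\gamma=0$, no excluded column and $j=\lfloor\lambda^{-2}\rfloor$. The resulting $\xi$ has at most $n$ nonzero entries, each at most $\lambda$ in absolute value. So a permutation of $|\xi|$ is coordinatewise at most $|\hat\gamma|$.

Replacing $\hat\gamma$ by $\xi$ therefore does not increase the penalty. It makes the loss of rows V at most $-\nu N/2<-N\delta$. This is a contradiction, so $|E|\le n$.

**Step 3: the exchange.** Apply Step 1 with $\gamma=\hat\gamma$, the set $E$ and $j=j_0$. This is allowed because $\delta\le1/2$ and $j_0\le s\le\lambda^{-2}$. Put
$$\tilde\beta=(0,\ \hat b,\ \hat\gamma+\xi).$$
The $j_0$ modified coordinates of $\gamma$ are at most $2\lambda$ in absolute value. In $|\tilde\beta|$, swap them with $j_0$ positions of $a$ at which $\hat a$ is at least $2\lambda$. The resulting vector is coordinatewise at most $|\hat\beta|$. So the penalty has not increased.

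On rows I, the loss increases by at most $4k\le2s$. On rows IV, it increases by at most
$$K\sqrt k\,|\alpha|\le\frac{5Nt}{4\sqrt k}\le\frac{\nu N\rho}8 .$$
On rows V, it decreases by at least $\nu Nj_0\lambda^2\ge\nu N\rho/4$. The net change is at most
$$2s-\frac{\nu N\rho}8\le s\Big(2-\frac{\nu\log p}{80}\Big),$$
which is negative under (D). So (14) is impossible, and the squared error is at least $ct^2\ge c\min\{1,s\rho^2\}$. ∎

### 4.6 Proof of Theorem 2.2

Let $\mathcal H=\{X\Delta:|J(\Delta)|\le2s\}$. By (RE) and (B₂), every $h=X\Delta$ with $|J(\Delta)|\le2s$ satisfies
$$\|\Delta\|_1\le10\sqrt s\,\|h\|_n,\qquad \|h\|_\infty\le20\sqrt s\,\|h\|_n.\tag{15}$$
We need two lemmas, proved in the Appendix. The first says that every sparse direction disagrees with the labels on a fixed share of its squared norm.

**Lemma 4.3.** *Under the assumptions of Theorem 2.2, with probability at least $1-1/p$, every $h\in\mathcal H$ satisfies*
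$$\sum_{i:\ \sigma_ih_i<0}h_i^2\ge\frac n{400}\|h\|_n^2 .$$

**Lemma 4.4.** *Assume (B₁), and define*
$$F_i(x)=\ell_i(f_0(z_i)+x)-\ell_i(f_0(z_i)),\qquad \psi_i(x)=\frac1{3600}\,\frac{x^2}{1+|x|}\,\mathbf 1\{\sigma_ix<0\}.$$
*Then $\mathbb E\exp\{\psi_i(x)-F_i(x)/2\}\le1$ for every real $x$.*

Put $F(h)=\sum_iF_i(h_i)$ and $\Psi(h)=\sum_i\psi_i(h_i)$. Let $r=A(\sqrt\rho+\sqrt s\,\rho)$, where $A\ge1$ is an absolute constant fixed below. Under (D) we have $r\le n$.

The set $\mathcal S=\{h\in\mathcal H:\|h\|_n=r\}$ is a union of at most $p^{2s}$ spheres, each in a subspace of dimension at most $2s$. It therefore has an $(r/n^2)$-net for $\|\cdot\|_n$ with at most $p^{2s}(3n^2)^{2s}\le p^{6s}$ points.

By Lemma 4.4, independence and Markov's inequality, with probability at least $1-1/p$ we have $F-2\Psi\ge-14s\log p$ on this net. The function $F-2\Psi$ is $2n$-Lipschitz for $\|\cdot\|_n$. So on all of $\mathcal S$,
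$$F-2\Psi\ge-14s\log p-2\ge-14n\rho .$$
Intersect this event with that of Lemma 4.3. By (15), every $h\in\mathcal S$ then satisfies
$$\frac{F(h)}n\ge\frac{c\,r^2}{1+20\sqrt s\,r}-14\rho\ge c\min\Big\{\frac{r^2}2,\frac r{40\sqrt s}\Big\}-14\rho\ge\Big(\frac{cA}{40}-14\Big)\rho .$$
Choose $A$ so that the right side is positive.

The function $F$ is convex, $F(0)=0$, and $\mathcal H$ is a cone. Hence $F(h)>0$ for all $h\in\mathcal H$ with $\|h\|_n\ge r$. It follows that every $s$-sparse $\beta$ with $\hat R(f_\beta)\le\hat R(f_0)$ satisfies $\|f_\beta-f_0\|_n<r$.

The set of such $\beta$ contains $\beta_0$, is closed, and is bounded by (RE). So the minimum in (4) is attained, and every minimizer has squared error at most $r^2\le2A^2(\rho+s\rho^2)$. ∎

## 5 Appendix

### 5.1 Proof of Lemma 4.1

Properties (Z2) and (Z3) are group versions of known inclusions for random polytopes [8]. Let $Z$ have independent uniform $\pm1$ entries.

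**Property (Z1).** The matrix deviation inequality [17, Theorem 9.1.1] states that, for a bounded set $U$ and a standard Gaussian vector $G$,
$$\mathbb E\sup_{\gamma\in U}\big|\|Z\gamma\|_2-\sqrt N\|\gamma\|_2\big|\le C\,\mathbb E\sup_{\gamma\in U}|G^T\gamma| .$$
Let $U$ be the unit ball of $\|\cdot\|_{2,1}$. The last expectation is then
$$\mathbb E\max_l\|G^l\|_2\le\sqrt m+\sqrt{2\log g}\le\sqrt{30N}\,\lambda.$$
By Markov's inequality and homogeneity, (Z1) holds with probability at least $3/4$ if $\kappa$ is small enough.

**Property (Z2).** Fix $w$ with $\|w\|_1=1$. We first show that
$$\mathbb P\big(\|Z_l^Tw\|_2\ge\lambda/10\big)\ge g^{-1/4}.\tag{16}$$

Suppose that $m\ge\log g$. The variable $W=\|Z_l^Tw\|_2^2$ satisfies $\mathbb EW\ge m/n$ and $\mathbb EW^2\le3(\mathbb EW)^2$. The Paley–Zygmund inequality gives $\mathbb P(W\ge m/(4n))\ge3/16$, which implies (16).

Suppose now that $m<\log g$. We use a blocking argument, as in [12]. Let $L=\lfloor(\log g)/12\rfloor$, so that $(\log g)/24\le L\le N$. Split the rows into $L$ blocks, each of size at most $2N/L$.

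Consider the first column of $Z_l$. By the Paley–Zygmund inequality and symmetry, with probability at least $3/32\ge e^{-3}$ its inner product with $w$ on a block $B$ is at least
$$\tfrac12\|w_B\|_2\ge\tfrac12\sqrt{L/(2N)}\,\|w_B\|_1 .$$
This happens on all blocks with probability at least $e^{-3L}\ge g^{-1/4}$. The full inner product is then at least $\frac17\sqrt{(\log g)/n}\ge\lambda/10$. This proves (16).

The number of indices $l$ for which the event in (16) occurs is binomial, with mean at least $g^{3/4}/2\ge n^{3/2}/2$. By Chernoff's bound, it is smaller than $2n$ with probability at most $e^{-n^{3/2}/16}$.

The unit sphere of $\ell_1^N$ has a $1/(20\sqrt n)$-net with at most $(60\sqrt n)^N$ points. The map $w\mapsto\|Z_l^Tw\|_2$ is $\sqrt m$-Lipschitz for $\|\cdot\|_1$, so passing to the net costs at most $\lambda/20$. For large $n$, a union bound gives (Z2) with probability at least $3/4$. Hence some $Z$ satisfies both (Z1) and (Z2).

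**Property (Z3).** Let $U$ be the compact convex set of vectors $\gamma$ that vanish on $E$ and satisfy the two norm bounds in (Z3). Given $w\ne0$, choose $n$ indices outside $E$ as in (Z2). On these indices put $\gamma^l=Z_l^Tw/(n\|Z_l^Tw\|_2)$, and put $\gamma^l=0$ elsewhere. Then $\gamma\in U$ and
$$w^TZ\gamma\ge\kappa\lambda\|w\|_1\ge w^T(\kappa\lambda y).$$
So no hyperplane strictly separates $\kappa\lambda y$ from $ZU$, and $\kappa\lambda y\in ZU$. ∎

### 5.2 Proof of Lemma 4.3

We apply Maurey's empirical method at each scale, in the manner of Rudelson and Vershynin [15]. By homogeneity we may assume $\|h\|_n=1$. Put $B=20\sqrt s$. The *levels* are the numbers $x=2^j\le B$ with integer $j\ge-1$. There are $L\le C\log n$ of them.

**Nets.** By (15), $h$ is the mean of a random vector whose possible values are $0$ and the vectors $\pm10\sqrt s\,X_j$, $j\le p$. Its entries lie in $[-B,B]$. By Hoeffding's inequality and a union bound over the rows, some average of
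$$M_x=\lceil32B^2x^{-2}\log(4n)\rceil$$
such values is within $x/4$ of $h$ in sup-norm. The set $\mathcal N_x$ of all such averages does not depend on $h$ or on the labels, and
$$\log|\mathcal N_x|\le M_x\log(2p+1)\le Cx^{-2}n\rho\log n .$$

**The event.** For $v\in\mathcal N_x$, let $I(v)=\{i:|v_i|\ge3x/4\}$. By (B₁), each $i\in I(v)$ has $\sigma_iv_i<0$ with probability at least $1/4$. By Hoeffding's inequality, the probability that fewer than $|I(v)|/8$ of them do so is at most $e^{-|I(v)|/32}$.

Take a union bound over all levels $x$ and all $v\in\mathcal N_x$ with $|I(v)|\ge n/(16Lx^2)$. Since $\rho\log^2n\le c$ and $x^2\le400s$, the total probability of failure is at most
$$\sum_x\exp\Big(\frac{Cn\rho\log n}{x^2}-\frac n{512Lx^2}\Big)\le\sum_x\exp\Big(-\frac n{1024Lx^2}\Big)\le\frac L{p^2}\le\frac1p .$$
From now on, assume that no failure occurs.

**Summation.** Let $n_x=\#\{i:|h_i|\ge x\}$. Then
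$$\frac{3n}4\le\sum_{i:\ |h_i|\ge1/2}h_i^2\le4\sum_xx^2n_x .$$
Call a level *heavy* if $x^2n_x\ge n/(16L)$. The sum of $x^2n_x$ over heavy levels is at least $n/8$.

For a heavy level, take $v\in\mathcal N_x$ within $x/4$ of $h$. Then $|I(v)|\ge n_x$. On $I(v)$, $h_i$ has the sign of $v_i$ and $|h_i|\ge x/2$. So at least $n_x/8$ indices satisfy both $\sigma_ih_i<0$ and $|h_i|\ge x/2$. Multiplying by $x^2$ and summing over heavy levels gives
$$\frac n{64}\le\sum_{i:\ \sigma_ih_i<0}\ \sum_{x\le2|h_i|}x^2\le6\sum_{i:\ \sigma_ih_i<0}h_i^2 .\qquad∎$$

### 5.3 Proof of Lemma 4.4

Let $P$ and $P'$ be the Bernoulli laws with log-odds $f_0(z_i)$ and $f_0(z_i)+x$, where $x\ne0$. The logistic function has derivative at least $1/10$ on $[-2,2]$. So the total variation distance between $P$ and $P'$ is at least $\min\{|x|,1\}/10$. The standard comparison with the Hellinger affinity gives
$$\mathbb Ee^{-F_i(x)/2}=\sum_{y\in\{0,1\}}\sqrt{P(y)P'(y)}\le1-\frac{\mathrm{TV}(P,P')^2}2\le1-\frac{\min\{x^2,1\}}{200}.$$

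The factor $e^{\psi_i(x)}$ affects only the outcome $y$ with $(2y-1)x<0$. For this outcome $P'(y)\le e^{1-|x|}$. The corresponding value $\psi$ of $\psi_i(x)$ is at most $x^2/3600$ and at most $|x|/4$. The expectation therefore increases by at most
$$2e^{-|x|/2}\,\psi e^{\psi}\le\frac{x^2e^{-|x|/4}}{1800}\le\frac{\min\{x^2,1\}}{200},$$
where we used $x^2e^{-|x|/4}\le9\min\{x^2,1\}$. ∎
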